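# THE INCREMENTAL GRADIENT PROJECTION ALGORITHM: A COUNTEREXAMPLE, AND A SHORT CONVERGENCE PROOF WHEN MULTIPLIERS EXIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Ansari, Wen and Yao stated a convergence theorem for an incremental algorithm that minimizes a sum of differentiable convex functions over an intersection of closed convex sets in a Hilbert space. Its hypotheses are solvability, bounded gradients along the iteration, and step sizes in $\ell^2\setminus\ell^1$. We show that the theorem is false as stated: for a linear objective and two cones in $\mathbb R^3$, the iterates can tend to infinity. We give a short proof of a corrected version. Under the same hypotheses, either the iterates tend to infinity in norm or a subsequence converges weakly to a solution. If Lagrange multipliers also exist, as they always do for a single constraint set, the whole sequence converges weakly to a solution. The same estimate proves their strong convergence theorem for positive definite least squares problems under its original hypotheses.

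**Keywords.** Incremental gradient method; Averaged projections; Lagrange multiplier; Counterexample.

**2020 Mathematics Subject Classification.** 90C25, 90C52, 65K10, 47J25.

## 1. INTRODUCTION

Let $C_1,\dots,C_N$ be closed convex sets in a real Hilbert space $H$, and let $f_1,\dots,f_M:H\to\mathbb R$ be convex and Fréchet differentiable. Our subject is the problem

$$\min f(x):=\sum_{j=1}^M f_j(x)\quad\text{subject to}\quad x\in C:=\bigcap_{i=1}^N C_i. \tag{1.1}$$

Its solution set $S$ is assumed nonempty throughout, and $f^*$ denotes its optimal value. Constrained least squares is the special case

$$f_j(x)=\tfrac12\|A_jx-b_j\|^2 \tag{1.2}$$

with bounded linear operators $A_j$.

Shi, Ansari, Wen and Yao [11] studied the method recalled as Algorithm 3.1 below. One iteration passes from $x_n$ through inner points $x_{n,0},\dots,x_{n,M}$, using the gradient weights of Bertsekas [4], and then averages the projections of $x_{n,M}$ onto the sets $C_i$. They assume that

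$$\|\nabla f_j(x_{n,j-1})\|\le L\quad\text{for some } L \text{ and all } n,j, \tag{1.3}$$

and that the step sizes $\alpha_n>0$ satisfy

$$\sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty. \tag{1.4}$$

Their main result [11, Theorem 3.1] makes three assertions.

- **(A1)** If $\dim H<\infty$, then $\{x_n\}$ converges to a point of $S$.
- **(A2)** If $\dim H=\infty$, then a subsequence converges weakly to a point of $S$.
- **(A3)** If $\dim H=\infty$ and $\lim f(x_n)$ exists, then $\{x_n\}$ converges weakly to a point of $S$.

**This theorem cannot be proved at full strength, because all three assertions are false** (Example 4.1). The error is in the proof of [11, Proposition 3.1], just after its inequality (3.7). There the term $-2\alpha_n(f(x_n)-f^*)$ is discarded as if it were nonpositive. For $N\ge2$ the iterates need not be feasible, and $f(x_n)<f^*$ can hold for every $n\ge1$. Assuming compact constraint sets does not restore (A1) or (A3), whichever step sizes satisfying (1.4) are prescribed (Example 4.2).

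The purpose of this paper is to give a short proof of what can be retained. Under (1.3) and (1.4), we show that (A2) holds unless $\|x_n\|\to\infty$. We obtain all three assertions, without the hypothesis on $f(x_n)$ in (A3), by adding the multiplier condition

$$\nabla f(x^*)+\sum_{i=1}^N\nu_i=0\quad\text{for some } x^*\in S \text{ and some } \nu_i\in\mathcal N_{C_i}(x^*), \tag{1.5}$$

where $\mathcal N$ denotes the normal cone. This condition is automatic for $N=1$, so [11, Corollary 3.1] follows in a stronger form. We also prove the least squares theorem [11, Theorem 3.2] as stated. Its original proof uses $\nabla f(x^*)=0$, which need not hold at a constrained minimizer.

The closest earlier result is due to Xu and Roshchina [12, Theorem 1.1], who build on De Pierro and Helou Neto [8]. For ordinary incremental steps and bounded iterates in finite dimensions, they prove that every cluster point is optimal. For related penalty methods, Cabot [5] and Attouch and Czarnecki [2] obtain convergence from summability conditions linking the parameters to the geometry of the constraints. Our use of (1.5) is an elementary instance of their idea. The weak convergence theorem of Czarnecki, Noun and Peypouquet [7, Theorem 3] belongs to that line of work. For a nontrivial penalty it also requires compactness or a growth restriction on the penalty parameters, neither of which is needed here.

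The simplification comes from replacing $f(x_n)$ by a penalized value $E_n$, computed at the inner points. An upper bound on this one number gives feasibility and optimality of weak limits together. This removes the demiclosedness principle and the separate finite-dimensional argument of [11], as well as the preliminary proof of asymptotic feasibility in [12]. The corrected theorem then follows from one inequality and one stopping index. No result of [11] is used.

## 2. PRELIMINARIES

For a nonempty closed convex set $D$, write $P_D$ for the projection, $d(\cdot,D)$ for the distance, and

$$\mathcal N_D(p)=\{\nu:\langle\nu,z-p\rangle\le0\ \text{ for all } z\in D\},\qquad p\in D.$$

A point $p\in D$ equals $P_Dy$ exactly when $y-p\in\mathcal N_D(p)$. We use two other standard facts: bounded sequences in $H$ have weakly convergent subsequences, and continuous convex functions are weakly lower semicontinuous.

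Fix weights $\beta_i>0$ with $\sum_i\beta_i=1$, and put

$$Ty=\sum_{i=1}^N\beta_iP_{C_i}y,\qquad r(y)=\sum_{i=1}^N\beta_i\,d(y,C_i)^2 .$$

The function $r$ is continuous, convex and nonnegative, and its zero set is $C$.

**Lemma 2.1.** *For $y\in H$ and $z\in C$, we have $\|Ty-z\|^2\le\|y-z\|^2-r(y)$.*

*Proof.* Since $\langle y-P_{C_i}y,\,z-P_{C_i}y\rangle\le0$, we have $\|P_{C_i}y-z\|^2\le\|y-z\|^2-d(y,C_i)^2$. Average over $i$ and use the convexity of $\|\cdot\|^2$. □

The next lemma is a form of Opial's argument [10].

**Lemma 2.2.** *Suppose that $p_k\rightharpoonup z$, $q_k\rightharpoonup s$, and*

$$\|q_k-z\|\le\|p_k-z\|+o(1),\qquad \|p_k-s\|\le\|q_k-s\|+o(1).$$

*Then $z=s$.*

*Proof.* Both sequences are bounded, so squaring and adding gives $2\langle q_k-p_k,s-z\rangle\le o(1)$. The left side tends to $2\|s-z\|^2$. □

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

**Algorithm 3.1** ([11]). Given $\mu\ge0$, $x_0\in H$ and step sizes $\alpha_n>0$, set

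$$\begin{cases}x_{n,0}=x_n,\\ x_{n,j}=x_n-\alpha_n\sum_{k=1}^j\omega_{k,j}\nabla f_k(x_{n,k-1}),\quad j=1,\dots,M,\\ x_{n+1}=Tx_{n,M},\end{cases}$$

where $\omega_{k,j}=(1+\mu+\dots+\mu^{j-k})/(1+\mu+\dots+\mu^{M-k})$.

Write $g_{n,j}=\nabla f_j(x_{n,j-1})$, $G_n=\sum_j\|g_{n,j}\|$ and $y_n=x_{n,M}$. Since $0\le\omega_{k,j}\le1=\omega_{k,M}$,

$$y_n=x_n-\alpha_n\sum_jg_{n,j},\qquad \|x_{n,j}-x_n\|\le\alpha_nG_n. \tag{3.1}$$

In particular, Lemma 2.1 gives

$$\|x_{n+1}-z\|\le\|x_n-z\|+\alpha_nG_n,\qquad z\in C. \tag{3.2}$$

Define the penalized value

$$E_n=\sum_{j=1}^Mf_j(x_{n,j-1})+\frac{r(y_n)}{2\alpha_n}-\frac32\alpha_nG_n^2 .$$

Part (i) below adapts the basic estimate of Nedić and Bertsekas [9, Lemma 2.1], keeping the decrease produced by the projections.

**Proposition 3.1.** *The iterates of Algorithm 3.1 have the following properties.*

(i) *For every $z\in C$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\big(E_n-f(z)\big). \tag{3.3}$$

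(ii) *Let $\alpha_n\to0$ and $m_k\to\infty$. If $x_{m_k}\rightharpoonup s$, $\{G_{m_k}\}$ is bounded and $\limsup_kE_{m_k}\le f^*$, then $s\in S$.*

*Proof.* (i) By Lemma 2.1 and (3.1),

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\sum_j\langle g_{n,j},x_n-z\rangle+\alpha_n^2G_n^2-r(y_n).$$

By convexity and (3.1),

$$\langle g_{n,j},x_n-z\rangle\ge f_j(x_{n,j-1})-f_j(z)-\alpha_nG_n\|g_{n,j}\|.$$

Sum over $j$ and substitute.

(ii) By (3.1), $x_{m_k,j}\rightharpoonup s$ for each $j$. Weak lower semicontinuity of the $f_j$ gives

$$f(s)+\limsup_k\frac{r(y_{m_k})}{2\alpha_{m_k}}\le f^*.$$

Hence $f(s)\le f^*$ and $r(y_{m_k})\to0$. The latter implies $r(s)=0$, so $s\in C$. □

We can now prove the corrected theorem. Comparing an arbitrary index with a nearby, almost optimal one is an idea used by Alber, Iusem and Solodov [1] for the projected subgradient method. Here we compare distances instead of function values.

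**Theorem 3.1.** *Suppose that Algorithm 3.1 is run under (1.3) and (1.4).*

(a) *Either $\|x_n\|\to\infty$, or a subsequence of $\{x_n\}$ converges weakly to a point of $S$.*

(b) *If (1.5) also holds, then the whole sequence converges weakly to a point of $S$. In particular, it converges in norm when $\dim H<\infty$.*

*Proof.* Put $G=ML$, so that $G_n\le G$.

(a) Fix $x^*\in S$, and let $\{x_{n_k}\}$ be any bounded subsequence. By (3.3), a step with $E_n>f^*+1/k$ decreases $\|x_n-x^*\|^2$ by at least $2\alpha_n/k$. Since $\sum\alpha_n=\infty$, there is a first index $m_k\ge n_k$ with $E_{m_k}\le f^*+1/k$, and

$$\|x_{m_k}-x^*\|^2+\frac2k\sum_{n_k\le n<m_k}\alpha_n\le\|x_{n_k}-x^*\|^2. \tag{3.4}$$

Thus $\{x_{m_k}\}$ is bounded. Its weak cluster points lie in $S$ by Proposition 3.1(ii).

(b) Take $x^*$ and $\nu_i$ from (1.5). Then

$$\langle\nu_i,y_n-x^*\rangle\le\langle\nu_i,y_n-P_{C_i}y_n\rangle\le\frac{\beta_i\,d(y_n,C_i)^2}{2\alpha_n}+\frac{\alpha_n\|\nu_i\|^2}{2\beta_i}.$$

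The gradient inequalities for the $f_j$ at $x^*$, together with (3.1), therefore give

$$\sum_jf_j(x_{n,j-1})\ge f^*+\langle\nabla f(x^*),y_n-x^*\rangle-O(\alpha_n)\ge f^*-\frac{r(y_n)}{2\alpha_n}-O(\alpha_n).$$

So for some constant $K\ge0$,

$$E_n\ge f^*-K\alpha_n. \tag{3.5}$$

By (3.3), the sequence $\|x_n-s\|^2+2K\sum_{l\ge n}\alpha_l^2$ is nonincreasing for each $s\in S$. Hence $\{x_n\}$ is bounded and

$$\lim_n\|x_n-s\|\ \text{ exists for every } s\in S. \tag{3.6}$$

Now let $x_{n_k}\rightharpoonup z$. Lemma 2.1, (3.1) and (3.6) give

$$r(y_n)\le\|y_n-x^*\|^2-\|x_{n+1}-x^*\|^2\to0,$$

so $z\in C$. By (3.6), we may thin the subsequence so that $\|x_{n_k}-x^*\|^2-\|x_m-x^*\|^2\le k^{-2}$ for all $m\ge n_k$. Define $m_k$ as in (a). Then (3.2) and (3.4) give

$$\|x_{m_k}-z\|\le\|x_{n_k}-z\|+G\sum_{n_k\le n<m_k}\alpha_n\le\|x_{n_k}-z\|+\frac{G}{2k}.$$

Along a further subsequence, $x_{m_k}\rightharpoonup s\in S$, and $\|x_{n_k}-s\|-\|x_{m_k}-s\|\to0$ by (3.6). Lemma 2.2 yields $z=s\in S$.

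Thus all weak cluster points lie in $S$. By (3.6) and Lemma 2.2, any two of them coincide. □

**Corollary 3.1.** *If $N=1$ and (1.3), (1.4) hold, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Every $x^*\in S$ satisfies $-\nabla f(x^*)\in\mathcal N_C(x^*)$, which is (1.5). □

**Remark 3.1.** More generally, (1.5) holds if $\nabla f(x^*)=0$ or $\mathcal N_C(x^*)=\sum_i\mathcal N_{C_i}(x^*)$ at some solution. This sum rule holds for polyhedral sets by Farkas' lemma. It also holds when $C_1\cap\bigcap_{i\ge2}\operatorname{int}C_i\neq\emptyset$, by the Moreau–Rockafellar theorem.

**Remark 3.2.** Condition (1.5) was used only to obtain (3.5). The argument in [11] tacitly uses $f(x_n)\ge f^*$ and $\|\nabla f_j(x_n)\|\le L$. These give $\sum_jf_j(x_{n,j-1})\ge f^*-G^2\alpha_n$, and hence (3.5). Our proof therefore also gives weak convergence of the whole sequence whenever those tacit assumptions hold.

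For convergence in norm we use a second consequence of (3.3). Arguments of this type appear in [5, 12].

**Proposition 3.2.** *Let $\sum\alpha_n=\infty$. Suppose that $d(x_{m_k+1},S)\to0$ whenever $m_k\to\infty$ and $\limsup_kE_{m_k}\le f^*$. Then $d(x_n,S)\to0$.*

*Proof.* Put $d_n=d(x_n,S)$ and fix $\delta>0$. There is $\varepsilon>0$ such that, for all large $n$, $d_{n+1}>\delta$ implies $E_n>f^*+\varepsilon$. Otherwise we could choose $m_k\ge k$ with $d_{m_k+1}>\delta$ and $E_{m_k}\le f^*+1/k$, contrary to the hypothesis. Taking the infimum over $z\in S$ in (3.3), we obtain

$$d_{n+1}^2\le\max\{\delta^2,\ d_n^2-2\varepsilon\alpha_n\}$$

for large $n$. Since $\sum\alpha_n=\infty$, the sequence $d_n$ eventually enters $[0,\delta]$ and stays there. □

The next corollary recovers, for $\mu=0$, the parallel projection case of [12, Theorem 1.1] in our setting.

**Corollary 3.2.** *Assume (1.3), $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $\dim H<\infty$ and $\{x_n\}$ is bounded, then $d(x_n,S)\to0$ and $f(x_n)\to f^*$.*

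*Proof.* For $m_k$ as in Proposition 3.2, compactness and Proposition 3.1(ii) give $d(x_{m_k},S)\to0$. By (3.2), $d(x_{m_k+1},S)\to0$. Hence $d(x_n,S)\to0$, and the second claim follows from boundedness and the continuity of $f$. □

The last result is close in spirit to Yamada's hybrid steepest descent theorem [13]. It needs neither (1.3) nor (1.5).

**Theorem 3.2.** *Suppose that each $\nabla f_j$ is Lipschitz, $f$ is strongly convex, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $\{x_n\}$ converges in norm to the unique solution $x^*$ of (1.1). In particular, for such step sizes this holds for (1.2) when $\sum_jA_j^*A_j\ge\lambda I$ with $\lambda>0$.*

*Proof.* Let $\Lambda$ be a common Lipschitz constant and $\lambda>0$ a modulus of strong convexity. Put $a_n=\|x_n-x^*\|$ and $B_n=\sum_j\|\nabla f_j(x_n)\|$, so that $B_n=O(1+a_n)$.

By (3.1), $G_n\le B_n+M\Lambda\alpha_nG_n$. Hence $G_n\le2B_n$ for large $n$. Convexity gives $\sum_jf_j(x_{n,j-1})\ge f(x_n)-\alpha_nG_nB_n$. Therefore, for some constant $c$ and all large $n$,

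$$E_n-f^*\ge\langle\nabla f(x^*),x_n-x^*\rangle+\frac\lambda2a_n^2-c\,\alpha_n(1+a_n)^2. \tag{3.7}$$

Let $m_k\to\infty$ with $\limsup_kE_{m_k}\le f^*$. By (3.7), $\{a_{m_k}\}$ is bounded, and so is $\{G_{m_k}\}$. Since $S=\{x^*\}$, Proposition 3.1(ii) gives $x_{m_k}\rightharpoonup x^*$. Now (3.7) gives $a_{m_k}\to0$, and (3.2) gives $a_{m_k+1}\to0$. Apply Proposition 3.2. □

## 4. COUNTEREXAMPLES

In both examples $H=\mathbb R^3$, with coordinates $(u,v,w)$, and

$$M=1,\qquad f(u,v,w)=-v,\qquad N=2,\qquad\beta_1=\beta_2=\tfrac12 .$$

Thus (1.3) holds with $L=1$, and $\mu$ plays no role. The set $C_2$ is the mirror image of $C_1$ in the plane $w=0$, a device also used in [3]. If $x_n$ lies in this plane, so does $y_n=x_n+(0,\alpha_n,0)$. By symmetry,

$$x_{n+1}\ \text{ is }\ P_{C_1}y_n\ \text{ with its third coordinate replaced by } 0. \tag{4.1}$$

Using the sets $C_i\times\{0\}$ in $\mathbb R^3\oplus\ell^2$ reproduces the same iterates in infinite dimensions.

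**Example 4.1 (failure of (A1), (A2) and (A3)).** Let $C_1$ be the rotated second-order cone

$$C_1=\{(u,v,w):u\ge0,\ w\ge0,\ v^2\le2uw\}.$$

Then $C=S=\{(u,0,0):u\ge0\}$ and $f^*=0$. Put $u_0=1$, $v_0=0$ and, for $n\ge1$,

$$\tau_n=\frac1{\sqrt{8n}},\qquad u_n=\frac{u_{n-1}}{1-\tau_n^2},\qquad v_n=u_n\sqrt{2\tau_n},\qquad\alpha_{n-1}=(1+\tau_n)v_n-v_{n-1}.$$

*The step sizes are admissible.* Since $\log u_n=\frac18\log n+O(1)$, we have $u_n\asymp n^{1/8}$ and $v_n\asymp n^{-1/8}$. Clearly $\alpha_0>0$. For $n\ge1$,

$$\frac{\alpha_n}{v_{n+1}}=1+\tau_{n+1}-\Big(1-\frac1{8(n+1)}\Big)\Big(1+\frac1n\Big)^{1/4}>\tau_{n+1}-\frac1{4n}\ge0.$$

The same identity shows that $\alpha_n/v_{n+1}=\tau_{n+1}+O(1/n)$. Hence $\alpha_n\asymp n^{-5/8}$, and (1.4) holds.

*Starting from $x_0=(1,0,0)$, the iterates are $x_n=(u_n,v_n,0)$.* Suppose this holds for $n-1$, and put

$$p=u_n\big(1,\sqrt{2\tau_n},\tau_n\big)\in C_1,\qquad\nu=\big(-\tau_n,\sqrt{2\tau_n},-1\big).$$

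Then $\langle\nu,p\rangle=0$, while every $(u,v,w)\in C_1$ satisfies

$$\langle\nu,(u,v,w)\rangle\le-\tau_nu+2\sqrt{\tau_nuw}-w\le0.$$

Thus $\nu\in\mathcal N_{C_1}(p)$. Moreover,

$$y_{n-1}=\big((1-\tau_n^2)u_n,\ (1+\tau_n)v_n,\ 0\big)=p+u_n\tau_n\nu .$$

So $P_{C_1}y_{n-1}=p$, and (4.1) completes the induction.

Consequently $\|x_n\|\to\infty$, although $f(x_n)=-v_n\to f^*$. No subsequence converges, even weakly. This refutes (A1), and the infinite-dimensional copy refutes (A2) and (A3). □

The second example shows that (A1) and (A3) also fail for bounded iterates. A related oscillation for under-relaxed cyclic projections was found by Cominetti, Roshchina and Williamson [6].

**Example 4.2 (compact sets and prescribed step sizes).** Let $\{\alpha_n\}$ be any positive sequence satisfying (1.4), and let $x_0=(1,1,0)$. We construct a compact convex set $C_1$ for which $f(x_n)\to f^*$ but $\{x_n\}$ does not converge.

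Let $R=[-1,1]^2$ and

$$\ell_k(u,v)=v-3^{-k}\big(2+(-1)^ku\big),\qquad k\ge1.$$

On $R$ we have $\ell_1\le\ell_2\le\dots$ and $\ell_k<1$. For numbers $1=\varepsilon_1\ge\varepsilon_2\ge\dots>0$, to be chosen inductively, put

$$\varphi_k=\max\{0,\varepsilon_1\ell_1,\dots,\varepsilon_k\ell_k\},\qquad D_k=\{(q,w):q\in R,\ \varphi_k(q)\le w\le1\}.$$

On $R$, the conditions $\varphi_k>0$ and $\ell_k>0$ are equivalent.

Suppose $\varepsilon_1,\dots,\varepsilon_k$ have been chosen, and run the algorithm with $C_1=D_k$. Write $x_n=(q_n,0)$ and $\bar q_n=q_n+(0,\alpha_n)$. Then

$$P_{D_k}y_n=\big(q_{n+1},\varphi_k(q_{n+1})\big),$$

where $q_{n+1}$ minimizes $\|q-\bar q_n\|^2+\varphi_k(q)^2$ over $R$.

We claim that $\varphi_k(q_n)>0$ for all $n$. This holds for $n=0$. Suppose that it holds for $n$ but $\varphi_k(q_{n+1})=0$. Since $\varphi_k$ is Lipschitz, $\varphi_k^2$ has zero gradient at $q_{n+1}$, so the optimality condition gives $q_{n+1}=P_R\bar q_n$. This point has the same first coordinate as $q_n$ and a second coordinate at least as large. Hence $\ell_k(q_{n+1})\ge\ell_k(q_n)>0$, a contradiction.

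The feasible set for this run is $\{(q,0):q\in R,\ \ell_k(q)\le0\}$, and its unique optimal point is $((-1)^k,3^{1-k},0)$. Both constraint sets are polyhedral, so the run converges to that point by Theorem 3.1(b) and Remark 3.1. Choose $n_k\ge k$ such that the first coordinate of $q_{n_k}$ is within $1/2$ of $(-1)^k$, and set

$$\varepsilon_{k+1}=\min\{\varepsilon_k,\varphi_k(q_1),\dots,\varphi_k(q_{n_k})\}>0.$$

Finally, let $D=\bigcap_kD_k$, a compact convex set containing the origin. For $j>k$ we have $\varepsilon_j\ell_j\le\varepsilon_{k+1}$ on $R$. Hence the points $P_{D_k}y_n$, $n<n_k$, of the $k$th run all lie in $D$. Since $D\subset D_k$, they are also the projections onto $D$.

The run with $C_1=D$ therefore agrees with the $k$th run up to index $n_k$, for every $k$. Its first coordinate is at least $1/2$ infinitely often and at most $-1/2$ infinitely often, so it does not converge. The run is bounded, so Corollary 3.2 still gives $f(x_n)\to f^*$. □
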